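\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\range}{\operatorname{range}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\T}{^{\top}}
\newcommand{\M}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\thelemma}{S\arabic{lemma}}

\title{\textbf{A short proof of the plasticity-window theorem for deep linear networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

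\begin{document}
\maketitle

\begin{abstract}
How much structure is needed to decide which levels of a deep linear network respond to a new item? The plasticity-window theorem of Bindra and Panwar says that the levels with nonzero gradient form an interval, that an empty interval gives a non-optimal critical point, and that this point is a saddle for a doubly novel item in a balanced network with distinct singular values and spare width. We prove the whole theorem in three short paragraphs, with no auxiliary lemma. When the interval is empty, the input dies at some level. All higher weights can then be changed at no cost in loss, and almost every change restores a gradient. Every empty window is therefore a saddle, whatever the weights and widths. The argument uses no normal form, no escape path and no layer-by-layer perturbation. We also derive the accompanying input-novelty flow, mode-locality and escape time from one lemma about chains of singular vectors. Distinct singular values are never needed, and mode-locality holds for every item.
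\end{abstract}

\section{Introduction}
\label{sec:intro}

The effect of a new item on a network's old memories depends on which levels learn it. \citet{bindra2026} build a theory of this dependence on their Theorem~1, the plasticity window. Its first clause, which locates the nonzero gradients, is immediate from the chain rule. The work lies in describing what happens when there are none. Their proof that a doubly novel item gives a saddle puts all the weight matrices into a joint singular-value normal form (their Lemma~S3), reads off the reach of the two signals (their Corollary~1), and builds an escape path through unused hidden directions (their Theorem~6). This raises a question: \emph{can the theorem be proved from the vanishing of the signals alone?}

Two lines of earlier work are relevant. Studies of linear loss landscapes exclude local extrema by moving the weights without changing the loss until a gradient appears \citep{kawaguchi2016,laurent2018,yun2018,zhang2019}. They treat whole data sets and construct the move one layer at a time. Studies of linear learning dynamics reduce aligned networks to scalar equations \citep{saxe2014}, express the partial products of a balanced network through its end-to-end map \citep{arora2018}, and find singular subspaces that gradient descent preserves \citep{yaras2023}.

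We answer the question by following the first strategy and observing that, at an empty window, the move requires no construction. There are two contributions.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{A direct proof of the window theorem} (\cref{thm:window}). Non-optimality and the saddle property both follow because a nonzero polynomial cannot vanish on an open set. The windows of the four novelty types follow from one identity between kernels.
\item \textbf{One argument for the dynamics} (\cref{thm:typeB,thm:modes,thm:saddle}). An item orthogonal to a chain of singular vectors leaves the chain fixed, and an item parallel to it changes only its gains. This replaces three invariant families of weight matrices. Input novelty and double novelty become one system of scalar equations with different initial values.
\end{enumerate}

\Cref{tab:summary} matches our statements with theirs. The proof of \cref{thm:window} is complete in \cref{sec:window}. The dynamical results, on which it does not depend, are proved in the Supplementary Information (SI).

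\begin{table}[!htbp]
\centering\footnotesize
\caption{Correspondence with \citet{bindra2026}. Assumptions are defined in \cref{sec:setting}.}
\label{tab:summary}
\begin{tabular}{@{}llll@{}}
\toprule
Their result & Their assumptions & Proved here as & Assumptions here\\
\midrule
Theorem 1, window and non-optimality & A0 & \cref{thm:window}a,b & A0\\
Theorem 1, saddle & A0--A3, type D & \cref{thm:window}b,c & A0, any empty window\\
Corollary 1, windows by type & A0--A2 & \cref{thm:window}c & A0, A1\\
Theorem 4, type B & A0--A2 & \cref{thm:typeB} & A0, A1\\
Theorem 5, mode-locality & A0--A2, $e\in\spn U$ & \cref{thm:modes} & A0, A1, any item\\
Theorem 6, type D & A0--A3 & \cref{thm:saddle} & A0, A1, A3\\
\bottomrule
\end{tabular}
\end{table}

\section{Setting and novelty geometry}
\label{sec:setting}

\paragraph{Network and loss}
We keep the notation of \citet{bindra2026}. Fix $L\ge2$ and matrices $W_l\in\R^{n_l\times n_{l-1}}$ with all $n_l\ge1$. Put $W_{b:a}:=W_b\cdots W_a$, an empty product being the identity. The network computes $f(x)=Fx$, where $F:=W_{L:1}$. For an item $(x,y)$, the error, loss, activities and error signals are
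\[
e:=y-f(x),\qquad \ell:=\tfrac12\norm{e}^2,\qquad h_l:=W_{l:1}x,\qquad \beta_l:=W_{L:l+1}\T e\qquad(0\le l\le L).
\]
A \emph{saddle} is a critical point of $\ell$ that is neither a local minimum nor a local maximum. Fix any compact singular value decomposition $F=USV\T$, with columns $u_i,v_i$ and singular values $s_1\ge\dots\ge s_k>0$. The index $i$ is called a \emph{mode}.

\paragraph{Assumptions}
The labels are also theirs.
\begin{itemize}[leftmargin=2.2em,itemsep=0pt]
\item[A0] The network has the linear form above.
\item[A1] It is balanced, meaning $W_{l+1}\T W_{l+1}=W_lW_l\T$ for $1\le l<L$.
\item[A2] The $s_i$ are distinct. (We never use this.)
\item[A3] Each hidden width $n_1,\dots,n_{L-1}$ exceeds $k$.
\end{itemize}

\paragraph{Novelty types}
Let $x\ne0$ and $e\ne0$. If $e\in\spn U$, the item has type A when $x\in\spn V$ and type B when $x\perp\spn V$. If $e\perp\spn U$, it has type C when $x\in\spn V$ and type D when $x\perp\spn V$.

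\paragraph{Learning rules}
Gradient descent is $W_l\leftarrow W_l-\eta_t\nabla_{W_l}\ell$, and gradient flow is $\dot W_l=-\nabla_{W_l}\ell$. We write $f_t$ for the network at time $t$ and $x_o$ for an old input. Assumptions, modes and types refer to the network before learning.

\section{The plasticity window}
\label{sec:window}

Adding $D$ to $W_l$ adds $W_{L:l+1}Dh_{l-1}$ to the output, so
\begin{equation}\label{eq:grad}
\nabla_{W_l}\ell=-\beta_lh_{l-1}\T .
\end{equation}

\begin{definition}[Reach]
Let $x\ne0$ and $e\ne0$. Among the levels $1,\dots,L$, let $\din$ be the highest with $h_{l-1}\ne0$ and $\dout$ the lowest with $\beta_l\ne0$. The \emph{window} is $\{l:\dout\le l\le\din\}$.
\end{definition}

\begin{theorem}[Plasticity window]\label{thm:window}
Assume A0, $x\ne0$ and $e\ne0$.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(a)] (Window.) The gradient $\nabla_{W_l}\ell$ is nonzero exactly when $\dout\le l\le\din$.
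\item[(b)] (Empty window.) If $\dout>\din$, the weights form a saddle of $\ell$. In particular they are a critical point with $\ell>0$ and are not a global minimum.
\item[(c)] (Novelty types.) Under A1,
\[
\din=\begin{cases}L,&V\T x\ne0,\\ 1,&V\T x=0,\end{cases}
\qquad
\dout=\begin{cases}1,&U\T e\ne0,\\ L,&U\T e=0.\end{cases}
\]
Thus types A, B and C have windows $\{1,\dots,L\}$, $\{1\}$ and $\{L\}$. Type D has an empty window and gives a saddle.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The product in \cref{eq:grad} is nonzero exactly when both factors are. A zero activity stays zero going up, and a zero error signal stays zero going down.

(b) The point is critical by (a). Put $m:=\din<L$, so that $h_{m-1}\ne0$ and $h_m=0$. Let $W_{m+1},\dots,W_L$ vary freely. The output stays $0$, so the error stays $y\ne0$ and the loss is constant. Meanwhile $\nabla_{W_m}\ell=-W_{L:m+1}\T y\,h_{m-1}\T$ is a polynomial in these weights. It is not identically zero, since $W_{L:m+1}$ can have first column $y$: give $W_L$ that first column, and each other factor the first column $(1,0,\dots,0)\T$. It therefore vanishes on no nonempty open set. So every open neighbourhood of the original weights contains a point with the same loss and a nonzero gradient. Small steps from that point along and against the gradient give a larger and a smaller loss within the neighbourhood.

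(c) Since $\ker M\T M=\ker M$ for every real matrix $M$, A1 gives
\begin{equation}\label{eq:ker}
\ker W_{l+1}=\ker W_l\T=(\range W_l)^\perp\qquad(1\le l<L).
\end{equation}
Hence $W_{l+1}$ is injective on $\range W_l$, and $h_1,\dots,h_L=USV\T x$ are all zero or all nonzero. The reversed network $W_L\T,\dots,W_1\T$ is balanced too, so the same holds for $\beta_{L-1},\dots,\beta_0=VSU\T e$.
\end{proof}

Part (b) also covers cases in which no interference-free escape path exists. Take $L=2$, $W_1=(1\ \ 0)=W_2\T$ and $x=y=(0,1)\T$. This is a type-D item in a balanced network that fails A3, and its loss is $\tfrac12$. Any weights that preserve the output at $(1,0)\T$ have range in the first axis, so they cannot lower the loss. The point is nevertheless a saddle.

\section{Interference and learning dynamics}
\label{sec:dynamics}

The results of \citet{bindra2026} on learning after onset can be organised around one object.

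\begin{definition}[Path]\label{def:path}
Unit vectors $r_l\in\R^{n_l}$, $0\le l\le L$, form a \emph{path with gains} $a_1,\dots,a_L\in\R$ if
\[
W_lr_{l-1}=a_lr_l\quad(1\le l\le L),\qquad W_l\T r_l=a_lr_{l-1}\quad(2\le l\le L).
\]
The path is \emph{isolated} if the second identity also holds for $l=1$.
\end{definition}

Learning does not affect an isolated path whose ends are orthogonal to $x$ and $y$. If the ends of a path are parallel to $x$ and $y$, learning changes only its gains (SI \cref{lem:path}). In a balanced network, mode $i$ gives an isolated path
\[
r^i_l:=s_i^{-l/L}W_{l:1}v_i
\]
from $v_i$ to $u_i$, with all gains $s_i^{1/L}$ (SI \cref{lem:modes}). In their notation, $r_l^i$ is column $i$ of $R_{l+1}$, and $\range W_l=\spn R_{l+1}$.

\subsection{Input-side novelty}

\begin{theorem}[Type B]\label{thm:typeB}
Assume A0--A1. Let the item have type B, let the old inputs lie in $\spn V$, and put $\mu_i:=\norm{x}^2s_i^{2(L-1)/L}$.
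\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(a)] (One update.) Adding $W_{L:2}^+e\,x\T/\norm{x}^2$ to $W_1$, where $^+$ is the pseudoinverse, fits the item and preserves all old outputs. When $e$ is parallel to $u_i$, so does one gradient step of size $1/\mu_i$.
\item[(b)] (Bottom level alone.) Gradient descent restricted to $W_1$ preserves all old outputs, whatever the step sizes. The error tends to zero if $\prod_{t<T}(1-\eta_t\mu_i)\to0$ for each $i$, and in particular for a constant step $0<\eta<2/\mu_1$.
\item[(c)] (Conservation law.) Suppose $\norm{x}=1$ and $e=\gamma u_i$ with $\gamma>0$. Put $s:=s_i$ and $\alpha:=s^{1/L}$. Gradient flow on all levels has the form
\[
W_1(t)=W_1(0)+p(t)\,r^i_1x\T,\qquad W_l(t)=W_l(0)+(a(t)-\alpha)\,r^i_l(r^i_{l-1})\T\quad(l\ge2),
\]
with $a(t)^2-p(t)^2=\alpha^2$.
\item[(d)] (Final interference.) In (c), $p(t)\to\alpha q$, where $q$ is the unique positive solution of $q(1+q^2)^{(L-1)/2}=g:=\gamma/s$. With $c_o:=\ip{v_i}{x_o}$,
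\[
\norm{f_\infty(x_o)-f_0(x_o)}^2=c_o^2s^2(g/q-1)^2 .
\]
As $g\to0$, this equals $c_o^2\,[(L-1)^2\gamma^4/(4s^2)+O(\gamma^6/s^4)]$.
\end{enumerate}
\end{theorem}

In (c) and (d) the item joins the path of mode $i$ at level 1, with initial gains $(0,\alpha,\dots,\alpha)$.

\subsection{Mode-locality}

\begin{theorem}[Mode-locality]\label{thm:modes}
Assume A0--A1. Take any item and put $\M:=\supp(V\T x)\cup\supp(U\T e)$. If $x_o\in\spn\{v_j:j\notin\M\}$, then $f_t(x_o)$ is constant under gradient flow and under gradient descent with arbitrary step sizes.
\end{theorem}

The original statement requires $e\in\spn U$. Here the error may have any component outside that space, so types C and D and all mixed items are included.

\subsection{Doubly novel items}

\begin{theorem}[Type D]\label{thm:saddle}
Assume A0, A1 and A3. Let the item have type D, so that $e=y$, and let the old inputs span $\spn V$. Put $c:=\norm{x}$ and $\sigma:=\norm{y}$. Set $q_0:=x/c$ and $q_L:=y/\sigma$, and take unit vectors $q_l\perp\range W_l$ for $0<l<L$.
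\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(a)] (Criticality.) The gradient is zero and the loss is $\sigma^2/2>0$.
\item[(b)] (Fresh path.) For every $\varepsilon$, the weights $W_l+\varepsilon q_lq_{l-1}\T$ send $x$ to $c\,\varepsilon^Lq_L$ and preserve all old outputs.
\item[(c)] (Curvature.) The coefficient of $t^2$ in $\ell(W+tD)$ is
\[
Q(D)=\tfrac12\norm{W_{L:2}D_1x}^2-y\T D_LW_{L-1:2}D_1x .
\]
If $L\ge3$ and $Q(D)<0$, some old output has a nonzero first-order change along $y\in(\spn U)^\perp$. Hence, for $L\ge3$, $Q(D)\ge0$ whenever $D$ preserves old outputs to first order. If $L=2$, some $D$ with $Q(D)<0$ preserves them exactly.
\item[(d)] (Escape time.) Start gradient flow at the weights in (b), with $0<\varepsilon<(\sigma/(2c))^{1/L}$. The weights remain $W_l+a(t)q_lq_{l-1}\T$, where $\dot a=c\,a^{L-1}(\sigma-c\,a^L)$. The output reaches $y/2$ at time
\[
T=\frac1{2c\sigma}\ln\frac{\sigma/c-\varepsilon^2}{\varepsilon^2}\quad(L=2),\qquad
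T=\frac{\varepsilon^{-(L-2)}}{(L-2)c\sigma}+O(1)\quad(L\ge3),
\]
where the $O(1)$ term is bounded uniformly in $\varepsilon$.
\end{enumerate}
\end{theorem}

The flow in (d) obeys the same equations as that of \cref{thm:typeB}c, now with initial gains $(\varepsilon,\dots,\varepsilon)$.

\section{Discussion}

\subsection{Relation to prior work}

Apart from the weaker hypotheses in \cref{tab:summary}, the four theorems are due to \citet{bindra2026}. For the window theorem, they obtain non-optimality from the existence of a perfect fit and treat the saddle separately through the normal form and the fresh path. The proof of \cref{thm:window}b gives both conclusions at once, and \cref{eq:ker} takes the place of the normal form.

The closest earlier argument is that of \citet{laurent2018}. Their Theorem~3 states that if $\phi$ is differentiable and every hidden width is at least $\min(n_0,n_L)$, then $\nabla\phi(W_{L:1})=0$ at each local minimiser of $\phi(W_{L:1})$. Regarding $W_1x$ as a first layer with one input, and applying this to $\pm\ell$, also yields the statement of \cref{thm:window}b. Our contribution there is thus the proof, which is a reduced single-item form of theirs. Like them, we start at the first level where a kernel appears and keep the loss fixed. They then choose null singular vectors of the partial products, form rank-one perturbations, show by one induction that the product is preserved, and remove the layers from the stationarity condition by a second induction. Here all upper weights are free, and one evaluation of a polynomial finishes the argument. Loss-preserving perturbations appear earlier in \citet{kawaguchi2016} and are developed by \citet{zhang2019}. Generic perturbations are used by \citet{yun2018} to exclude local maxima.

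For the dynamics, the scalar gain equations and their conserved quantities come from \citet{saxe2014}, and the Gram identity in SI \cref{lem:modes} from \citet{arora2018}. SI \cref{lem:path}a is a single-item relative of the invariant subspaces of \citet{yaras2023}. All three are proved in the SI in the form we need. The fresh path, the link between negative curvature and old hidden activities, and the first-level calculation for \cref{thm:typeB}a,b follow \citet{bindra2026}.

\subsection{Limitations}

Part (a) of \cref{thm:window} already had a two-line proof, and ours is the same. The saving is in the rest of the theorem. The polynomial argument gives no escape rate and says nothing about interference, for which \cref{thm:saddle} is still needed. We do not revisit the kernel, cost, predictive-coding or replay results of \citet{bindra2026}.

\subsection{Conclusion}

An empty window is a saddle because the weights above the vanished input control the gradient without affecting the loss. In the window theorem, balance serves only to identify which items have which window.

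\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\LARGE\textbf{Supplementary Information}}
\end{center}

\section{Proofs of the dynamical results}

\subsection{Lemmas}

Gradient flow is unique because $\ell$ is a polynomial. It exists for all $t\ge0$, because $\int_0^t\norm{\dot W}^2\le\ell(W(0))$ keeps the weights bounded on bounded time intervals. If the gradient is parallel to an affine set at every point of that set, then gradient descent started in the set stays there. By uniqueness, so does the flow.

\begin{lemma}[Learning and paths]\label{lem:path}
Assume A0, and let $r_0,\dots,r_L$ be a path with gains $a_l$.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(a)] If the path is isolated, $x\perp r_0$ and $y\perp r_L$, then it remains an isolated path with the same gains under gradient flow and under gradient descent with any step sizes.
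\item[(b)] If $x=cr_0$ and $y=\sigma r_L$, the flow is $W_l(t)=W_l(0)+(a_l(t)-a_l(0))\,r_lr_{l-1}\T$, where
\begin{equation}\label{eq:gains}
\dot a_l=c\,(\sigma-c\,a_1\cdots a_L)\prod_{j\ne l}a_j .
\end{equation}
All differences $a_l^2-a_j^2$ are constant, and gains that start equal stay equal.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The weights having this isolated path with these gains form an affine set. At any point of it,
\[
\ip{r_l}{h_l}=a_l\ip{r_{l-1}}{h_{l-1}},\qquad \ip{r_{l-1}}{\beta_{l-1}}=a_l\ip{r_l}{\beta_l}.
\]
The first identity gives $h_l\perp r_l$ for all $l$. Then $\beta_L=y-h_L\perp r_L$, and the second gives $\beta_l\perp r_l$ for all $l$. So $\beta_lh_{l-1}\T$ annihilates $r_{l-1}$ and its transpose annihilates $r_l$. This says that the gradient is parallel to the set.

(b) Adding a multiple of $r_lr_{l-1}\T$ to each $W_l$ keeps the path and shifts its gains. On the resulting affine set,
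\[
h_{l-1}=c\,a_1\cdots a_{l-1}\,r_{l-1},\qquad \beta_l=(\sigma-c\,a_1\cdots a_L)\,a_{l+1}\cdots a_L\,r_l\qquad(1\le l\le L).
\]
Thus $-\nabla_{W_l}\ell$ is $r_lr_{l-1}\T$ times the right side of \cref{eq:gains}, which proves the form of the flow. The product $a_l\dot a_l$ does not depend on $l$, so the differences of squares are constant. The system is symmetric in the gains, so equal gains stay equal by uniqueness.
\end{proof}

\begin{lemma}[Modes are isolated paths]\label{lem:modes}
Under A0--A1, $W_{l:1}\T W_{l:1}=VS^{2l/L}V\T$ for $1\le l\le L$. The vectors $r_l^i=s_i^{-l/L}W_{l:1}v_i$ form an isolated path from $v_i$ to $u_i$ with all gains $s_i^{1/L}$.
\end{lemma}

\begin{proof}
Let $A:=W_1\T W_1$. Applying A1 repeatedly gives $W_l\T W_{l:1}=W_{l-1:1}A$, and hence $W_{l:1}\T W_{l:1}=A^l$. Taking the positive semidefinite root at $l=L$ gives $A=VS^{2/L}V\T$. The two identities now give $W_l\T r^i_l=s_i^{1/L}r^i_{l-1}$ and $\norm{r^i_l}=1$. The relations $W_lr^i_{l-1}=s_i^{1/L}r^i_l$ and $r^i_L=u_i$ hold by definition.
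\end{proof}

In particular $\norm{h_l}=\norm{S^{l/L}V\T x}$ for $l\ge1$ and, by reversing the network, $\norm{\beta_l}=\norm{S^{(L-l)/L}U\T e}$ for $l<L$. With \cref{eq:grad}, these are the gradient norms listed in Corollary~1 of \citet{bindra2026}.

\subsection{Mode-locality and type B}

\begin{proof}[Proof of \cref{thm:modes}]
For $j\notin\M$ we have $\ip{v_j}{x}=0$ and $\ip{u_j}{y}=\ip{u_j}{e}+s_j\ip{v_j}{x}=0$. \Cref{lem:path}a, applied to the path of mode $j$, gives $f_t(v_j)=s_ju_j$ for all $t$. The claim follows by linearity.
\end{proof}

\begin{proof}[Proof of \cref{thm:typeB}]
By \cref{thm:window}c, $W_1x=0$ and the window is $\{1\}$. In particular $y=e$.

(a), (b) Each of these updates changes only $W_1$, by a matrix $wx\T$, which annihilates the old inputs. The pseudoinverse update fits the item because $e\in\range F\subseteq\range W_{L:2}$. A gradient step on $W_1$ multiplies the error by $I-\eta\norm{x}^2W_{L:2}W_{L:2}\T$. Following the path of mode $i$ down and back up shows that this matrix multiplies $u_i$ by $1-\eta\mu_i$. Since $e\in\spn U$, the remaining claims follow.

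(c) The vectors $x,r^i_1,\dots,r^i_L$ form a path with gains $0,\alpha,\dots,\alpha$. Apply \cref{lem:path}b with $c=1$ and $\sigma=\gamma$, and write $p:=a_1$ and $a:=a_2=\dots=a_L$.

(d) By (c) and continuity, $a=(\alpha^2+p^2)^{1/2}$, so $\dot p=a^{L-1}(\gamma-pa^{L-1})$ is a scalar autonomous equation. For $p\ge0$, the quantity $pa^{L-1}$ increases strictly from $0$ to $\infty$. Hence $p(t)$ rises from $0$ to the unique solution of $pa^{L-1}=\gamma$, which is $\alpha q$. Because $v_i\perp x$,
\[
f_t(v_i)=\alpha a^{L-1}u_i\longrightarrow(\gamma/q)\,u_i=s\,(g/q)\,u_i .
\]
The other modes are fixed by \cref{thm:modes}, which gives the formula. Finally, $q\le g$ implies $q=g+O(g^3)$, so $g/q-1=(1+q^2)^{(L-1)/2}-1=\tfrac{L-1}2g^2+O(g^4)$.
\end{proof}

\subsection{Type D}

\begin{proof}[Proof of \cref{thm:saddle}]
Put $H_0:=\spn V$ and $H_l:=\range W_l$ for $l\ge1$. The proof of \cref{thm:window}c shows that $\ker W_1=\ker F=H_0^\perp$. Together with \cref{eq:ker}, this says that each $W_l$ vanishes on $H_{l-1}^\perp$ and maps $H_{l-1}$ bijectively onto $H_l$. So $H_l=W_{l:1}H_0$ has dimension $k$, and $H_L=\spn U$. By A3 the vectors $q_l$ exist, and $q_l\perp H_l$ for all $0\le l\le L$.

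(a) The window is empty and $f(x)=0$.

(b) The $q_l$ form a path with zero gains. The perturbation makes every gain $\varepsilon$ and does not alter $W_l$ on $H_{l-1}$.

(c) Let $F(t)$ be the end-to-end map of $W+tD$, and let $F'$ be its derivative at $t=0$. Put $z:=W_{L-1:2}D_1x$. Since $W_1x=0$ and $y\T W_L=0$,
\[
F(t)x=t\,W_{L:2}D_1x+O(t^2),\qquad y\T F(t)x=t^2\,y\T D_Lz+O(t^3),\qquad y\T F'=y\T D_LW_{L-1:1}.
\]
Substituting the first two identities into $\ell=\tfrac12\sigma^2-y\T F(t)x+\tfrac12\norm{F(t)x}^2$ gives $Q$. If $L\ge3$, then $z\in H_{L-1}$, so $z=W_{L-1:1}x'$ for a linear combination $x'$ of old inputs. Therefore
\[
Q(D)=\tfrac12\norm{F'x}^2-y\T F'x',
\]
and $Q(D)<0$ forces $y\T F'x_o\ne0$ for some old input. If $L=2$, the direction in (b) has loss $\tfrac12(\sigma-ct^2)^2$, so $Q=-c\sigma<0$.

(d) \Cref{lem:path}b with all gains equal to $\varepsilon$ gives the equation for $a$. The output is $y/2$ when $a$ reaches $b:=(\sigma/(2c))^{1/L}$, so
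\[
T=\int_\varepsilon^b\frac{da}{c\,a^{L-1}(\sigma-c\,a^L)}
=\frac1{c\sigma}\int_\varepsilon^b\frac{da}{a^{L-1}}+\frac1\sigma\int_\varepsilon^b\frac{a\,da}{\sigma-c\,a^L}.
\]
For $L=2$ the two terms are $\frac1{2c\sigma}\ln\frac{\sigma}{2c\varepsilon^2}$ and $\frac1{2c\sigma}\ln\frac{2(\sigma-c\varepsilon^2)}{\sigma}$, whose sum is the stated time. For $L\ge3$ the first term is $(\varepsilon^{2-L}-b^{2-L})/((L-2)c\sigma)$. The second lies between $0$ and $b^2/\sigma^2$, because $\sigma-c\,a^L\ge\sigma/2$ on $[0,b]$.
\end{proof}

\end{document}
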